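# Maximal Leakage of Refreshed Masking: A One-Bit Attack on Linear Refreshing and a Noise Threshold for the ISW Refresh

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a group of prime order, the maximal leakage of an additive sharing decays exponentially with the number $n$ of shares, even for noise-free one-bit leakage. We show that this guarantee is lost when the refreshing of the shares also leaks. In any finite Abelian group, every linear masking scheme whose linear refresh re-randomizes each share is broken with $O(n^2)$ traces, up to logarithmic factors in the group order, by one suitably chosen noise-free bit per wire. For the Ishai–Sahai–Wagner (ISW) refresh, the failure persists under constant noise: whenever the Fourier bias of the side channel exceeds an absolute constant below one, two traces leak more than half a bit, whatever $n$. If the shares leak their integer values in Gaussian noise, then above an absolute signal-to-noise ratio, masking of any order with this refresh gains only a constant factor in the number of traces.

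## I. Introduction

Masking protects a secret against side-channel attacks by splitting it into $n=d+1$ shares, where $d$ is the masking order. Its purpose is to make the number of traces needed by an attacker grow exponentially with $d$.

Béguinot et al. [1] quantified this growth using maximal leakage [2]. They showed that $m$ traces leak at most $m$ times as much as one sharing, and bounded the leakage of a sharing by a Mrs. Gerber's lemma for min-entropy in any finite Abelian group. Their bound on the probability of success assumes high noise, and they single out groups of prime order as the place to look for an improvement.

Such groups do behave differently. Dziembowski et al. [3] proved that a sharing in $\mathbb Z_p$ amplifies arbitrarily weak noise, and Benhamouda et al. [4] proved that it resists noise-free leakage of a few bits per share. Prime-field masking has since been developed as a countermeasure for devices with little noise [5]–[7].

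These bounds concern a sharing that is drawn without leakage. A device, however, computes each new sharing of its key from the previous one, and this computation leaks too. The security proofs that cover it, such as [9], [10], require high noise. It is therefore natural to ask whether amplification at low noise survives refreshing.

The closest earlier attacks do not settle this question. The horizontal attack of Battistello et al. [11] exploits the fact that a multiplication gadget handles the same share $n$ times. Dziembowski and Faust [12, full version, App. D] break one particular refresh of the inner-product encoding by accumulating information over rounds, leaking two field elements per party and per round. They recently proved that another, nonlinear, refresh of this encoding withstands bounded two-party leakage [13]. Attacks on a single sharing with logarithmically many leaked bits per share were studied by Boudgoust and Simkin (see the account in [14]).

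### Contributions

We answer the question in the negative.

- **Any linear scheme.** In any Abelian group of order $M$, one noise-free bit per wire reveals the key after $O(n^2\log M\log\log 4M)$ executions of any linear refresh that makes each share uniform (Theorem 1). The leaked bits are chosen in advance, as functions of the circuit and of the trace index. For the usual additive gadgets modulo an odd $M$, the least significant bit is enough, with $O(n^2M^2)$ traces (Theorem 2).
- **The ISW refresh at constant noise.** If the side channel estimates a character of each share with a sufficiently small constant error, then two traces estimate that character of the secret with at most a constant times this error, for every $n$ (Theorem 3). For value leakage in Gaussian noise at high enough signal-to-noise ratio, the key is recovered with as many traces as without masking, up to an absolute factor (Corollary 3).

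At high noise the ISW refresh is exponentially secure (Proposition 2). It thus has a noise threshold that a single sharing does not have, and a prime group order does not remove it.

Section II fixes the model. Section III gives the noise-free attacks, and Section IV treats the ISW refresh. Section V concludes. The longer proofs are in the Appendix.

## II. Preliminaries and Notations

### A. Framework and Notations

The secret $X$ is uniform over an Abelian group $\mathcal G$ of order $M\ge2$. A *linear masking scheme* consists of a subgroup of $\mathcal G^n$, whose elements are the *sharings*, and a decoding homomorphism $\mathrm{Dec}:\mathcal G^n\to\mathcal G$. In *additive masking*, every tuple is a sharing and $\mathrm{Dec}$ is the sum. Shamir's scheme and inner-product masking with public coefficients are other examples.

A *linear refresh* is a circuit whose gates add two values, copy a value, apply a fixed endomorphism of $\mathcal G$, draw a uniform value, or erase a value. Each wire has one source and one destination. For all random values, the circuit must map any sharing to a sharing of the same secret.

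**Definition 1 (Renewing Refresh).** A refresh is *renewing* if, for every input sharing, each output share is uniform on $\mathcal G$. We set $\nu=n$ if the output shares are moreover pairwise independent for every input sharing, and $\nu=n^2$ otherwise.

The device starts from a uniform sharing of $X$ and refreshes it $m$ times. A wire $w$ carrying the value $V_w$ leaks $Y_w$ through a memoryless channel known to the attacker. A *trace* is the leakage of one refresh, $\mathbf Y^m$ denotes the $m$ traces, and $\mathbb P_s$ is the best probability of guessing $X$ from $\mathbf Y^m$. Our attacks ignore whatever else the device computes.

Logarithms are to base 2. Constants in $O(\cdot)$ are absolute.

### B. Maximal Leakage and Bias

The maximal leakage is
$$I_\infty(X;Y)=\log\int\max_x p(y|x)\,dy .$$
Since $X$ is uniform, $I_\infty(X;\mathbf Y^m)=\log(M\mathbb P_s)$. A *character* is a homomorphism $\chi:\mathcal G\to\mathbb R/\mathbb Z$.

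**Definition 2 (Bias).** For a channel $V\to Y$ with uniform input,
$$\rho(\chi)=\mathbb E\,\bigl|\mathbb E[\exp(2\pi \mathrm i\chi(V))\mid Y]\bigr| .$$

The following standard bound is our point of comparison.

**Proposition 1 (Leak-Free Refreshing).** If the attacker observes only the leakage of the shares of $m$ independently drawn additive sharings of $X$, then
$$\log(M\mathbb P_s)\le m\log\Bigl(1+\sum_{\chi\ne0}\rho(\chi)^n\Bigr).\tag{1}$$

*Proof.* For one sharing, the posterior law of $X$ is the convolution of the posterior laws of the shares. Fourier inversion and the triangle inequality give (1) for $m=1$. Maximal leakage is subadditive over conditionally independent observations [2], as in the linear bound of [1]. ∎

For a one-bit function on $\mathbb Z_p$, with $p$ an odd prime, one has $\rho(\chi)\le 1/(p\sin\frac{\pi}{2p})\le\frac23$ for all $\chi\neq0$ [4]. In that case (1) requires exponentially many traces in $n$.

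## III. One Bit per Wire: Polynomial Bound on the Number of Traces

### A. Tracking Carries

The attacks rest on the following observation. Regard additive shares modulo $M$ as integers. Their integer sum changes by a multiple of $M$ at each refresh, and the carries tell the attacker which multiple. The attacker thus knows the whole sequence of sums up to one additive constant. The mean of the sequence is public, so averaging reveals the constant, and with it the secret.

**Lemma 1 (One Bit Gives the Carry).** Let $\theta_1,\theta_2,\theta_3\in[0,1)$ satisfy $\theta_1+\theta_2=\theta_3+\kappa$ with $\kappa\in\{0,1\}$. Then $\kappa=1$ if and only if $\lfloor2\theta_1\rfloor+\lfloor2\theta_2\rfloor>\lfloor2\theta_3\rfloor$.

*Proof.* The integer $\lfloor2\theta_3\rfloor+2\kappa=\lfloor2\theta_1+2\theta_2\rfloor$ exceeds $\lfloor2\theta_1\rfloor+\lfloor2\theta_2\rfloor$ by $0$ or $1$. ∎

### B. Linear Schemes in Any Finite Abelian Group

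**Theorem 1 (One-Bit Attack).** Consider any linear masking scheme with a renewing linear refresh, and let $0<\delta\le\frac12$. There are one-bit functions, one for each wire of each execution and all fixed in advance, for which $\mathbb P_s\ge1-\delta$ with
$$m=O\Bigl(\nu\,\log M\,\log\frac{2\log M}{\delta}\Bigr)$$
traces. The bound does not depend on the size of the refresh or on the amount of randomness it uses.

*Proof.* We first estimate $\chi(X)$ for one character $\chi$, using a run of consecutive refreshes.

*Leakage functions.* Assign a character $\chi_w$ to every wire, going backwards as for masks in linear cryptanalysis. The final shares receive the $n$ components of $\chi\circ\mathrm{Dec}$. Then:

- both inputs of an addition receive the character of its output;
- the input of a copy receives the sum of the characters of its outputs;
- the input of an endomorphism $\phi$ receives the character of its output composed with $\phi$;
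- an erased wire receives $0$.

Let $\chi_{t,i}$ be the character on share $i$ after $t$ refreshes. If refresh $t$ maps $x$ to $x'$ using random values $R_j$, whose wires have characters $\psi_j$, then by construction
$$\sum_i\chi_{t,i}(x_i')=\sum_i\chi_{t-1,i}(x_i)+\sum_j\psi_j(R_j).$$
Suppose that $\sum_i\chi_{t,i}(x_i')=\chi(\mathrm{Dec}\,x')$ for every sharing $x'$, as is the case at the end of the run. Taking $x=0$ shows that every $\psi_j$ is zero. The same property then holds for $t-1$, and by induction for all $t$.

Let $\theta_w\in[0,1)$ represent $\chi_w(V_w)$. Wire $w$ leaks the bit $\lfloor2\theta_w\rfloor$.

*Tracking.* Let $S_t$ be the real sum of the $\theta_w$ over the shares after $t$ refreshes. Then $S_t\equiv\chi(X)\pmod 1$. Random and erased wires have $\theta_w=0$, and endomorphism gates preserve $\theta_w$. An addition decreases the total by a carry, and a copy increases it by a carry. By Lemma 1 the attacker knows all carries, and hence knows $S_t-S_0$ for every $t$.

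*Averaging.* Since the refresh is renewing, the mean of $S_t$ given the past is a public number $\mu_t$. Each $\theta_w$ in $S_t$ has conditional variance at most $1/12$, so $S_t$ has conditional variance at most $\nu/12$. The attacker computes
$$\mu_t-(S_t-S_0)=S_0-(S_t-\mu_t).\tag{2}$$
The errors $S_t-\mu_t$ are martingale differences. By Chebyshev's inequality, the average of (2) over $12\nu$ consecutive refreshes misses $S_0$ by $1/6$ or more with probability at most $1/4$, conditionally on the earlier refreshes. By the Azuma–Hoeffding inequality, the median of $\ell$ successive averages does so with probability at most $\exp(-\ell/8)$.

*Key recovery.* Write $\mathcal G=\bigoplus_j\mathbb Z_{N_j}$. As in phase estimation [19], use the characters $x\mapsto2^ix_j/N_j$ for $0\le i<\lceil\log N_j\rceil$. There are at most $2\log M$ of them. Any two distinct elements of $\mathcal G$ are at distance at least $1/3$ under one of them, because repeated doubling brings a number of $[1/N_j,1/2]$ into $[1/3,2/3)$ in fewer than $\log N_j$ steps. Estimates with errors below $1/6$ therefore determine $X$.

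Use one run per character, with $\ell=\lceil8\ln(2\log M/\delta)\rceil$. Leave one unobserved refresh between runs, so that no wire leaks twice. ∎

**Remark 1.** If wire $w$ leaks $\theta_w+\sigma\mathcal N(0,1)$ instead, rounding gives each carry with error probability at most $2\exp(-1/(24\sigma^2))$. The attack then succeeds with probability at least $1-\delta-2N\exp(-1/(24\sigma^2))$, where $N$ is the total number of gates executed.

### C. A Fixed Physical Bit

The usual refreshes for additive masking only add, subtract, copy and draw values, and they preserve the sum of the shares when run over $\mathbb Z$. We call such a refresh *integral*.

**Theorem 2 (Fixed Bit).** Consider additive masking in $\mathbb Z_M=\{0,\dots,M-1\}$ with a renewing integral refresh. Assume that every wire leaks $\lfloor2V_w/M\rfloor$, or that $M$ is odd and every wire leaks its least significant bit. Then
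$$1-\mathbb P_s\le\frac{\nu M^2}{3m}.$$

*Proof.* The three wires of an addition or subtraction satisfy $V_1+V_2=V_3+\kappa M$ in some order. The carry $\kappa$ follows from Lemma 1 in the first case, and from reduction modulo 2 in the second.

Let $S_t$ now be the integer sum of the shares. Since the refresh preserves sums over $\mathbb Z$, the difference $S_t-S_0$ is a known linear combination of the carries. The average of (2) over $m$ refreshes estimates $S_0$ with variance at most $\nu M^2/(12m)$. Round it to the nearest integer, reduce modulo $M$, and apply Chebyshev's inequality. ∎

## IV. The ISW Refresh: Attacks Independent of the Masking Order

From now on masking is additive, and the refresh is the one derived from the ISW multiplication [8], [9]. For each pair $i<j$ in lexicographic order, *step* $(i,j)$ draws a uniform $R$ and sets
$$x_i\leftarrow x_i+R,\qquad x_j\leftarrow x_j-R .$$
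A *share wire* carries a share from one step that modifies it to the next.

### A. Successive Refreshes Form a Planar Strip

Place step $(i,j)$ of refresh $2k$ at the point $(i+kn,\,j+kn)$ of $\mathbb Z^2$. Place step $(i,j)$ of refresh $2k+1$ at $(j+kn,\,i+kn+n)$. The steps then occupy exactly the points $(u,v)$ with $0<v-u<n$.

Share $i$ meets its steps in the correct order by moving right from $(i-n,i)$ to $(i,i)$, then up to $(i,i+n)$, then right again, and so on. The share wires are therefore the edges of the strip $0\le v-u\le n$, oriented rightwards and upwards. The two edges at a boundary point belong to the same wire. At every point, the incoming and outgoing values have the same sum.

**Lemma 2 (Columns).** The $n$ edges from column $u$ to column $u+1$ carry a sharing of $X$. Given $X$, these sharings are uniform and independent for different $u$. Refreshes $2k$ and $2k+1$ together consist of $n$ full columns.

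*Proof.* The circuit can be evaluated column by column, from bottom to top, and every step preserves the sum of the shares. In one column, $n-1$ shares receive independent uniform offsets, and the remaining share compensates for them. Its output is thus a uniform sharing, independent of the past given $X$. The last claim follows from the placement. ∎

For $n\ge3$ each column is a renewing integral refresh with $\nu=n$. Applying Theorem 2 to $mn/2$ columns gives the following.

**Corollary 1 (No Gain from the Masking Order).** For the ISW refresh with $n\ge3$, the leakage of Theorem 2 and even $m$,
$$1-\mathbb P_s\le\frac{2M^2}{3m}.$$

As an example, let $M=127$ and let the least significant bits leak. Then $32\,258$ traces give $\mathbb P_s\ge2/3$ for every $n\ge3$. With leak-free refreshing and $n=64$, bound (1) requires more than $6\cdot10^9$ traces.

### B. Extension to Constant Noise

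With constant noise, a constant fraction of the carries is misread, and these errors accumulate as $n$ grows. They can nevertheless be controlled because the strip is planar.

A real random variable $e$ is *$\sigma$-sub-Gaussian* if $\mathbb E\exp(\lambda e)\le\exp(\lambda^2\sigma^2/2)$ for all real $\lambda$.

**Definition 3 (Accuracy).** A channel $V\to Y$ is *$(\chi,\sigma)$-accurate* if there are real functions $y(Y)$ and $e(V,Y)$ such that $y\equiv\chi(V)+e\pmod1$, and $e$ is $\sigma$-sub-Gaussian when $V$ is uniform.

The error $e$ may depend on $V$, and it need not be symmetric.

**Theorem 3 (Two-Trace Attack).** There are absolute constants $\sigma_0>0$ and $C$ with the following property. Let $\mathcal G$ be any finite Abelian group, $\chi$ a character and $n\ge2$. Assume that the share wires of the ISW refresh leak through a $(\chi,\sigma)$-accurate channel with $0<\sigma\le\sigma_0$. Then from two consecutive traces the attacker can compute
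$$\hat\theta\equiv\chi(X)+\Delta\pmod 1,$$
where $\Delta$ is $C\sigma$-sub-Gaussian conditionally on each value of $X$.

*Proof.* See Appendices A–D. ∎

For comparison, summing $n$ independent errors of standard deviation $\sigma$ over one sharing gives an error of standard deviation $\sigma\sqrt n$.

**Remark 2.** The mechanism is that of the Kosterlitz–Thouless transition, with misread carries in the role of vortices. Removing isolated defects scale by scale is an idea taken from Fröhlich and Spencer [15] and, for estimation on a grid, from Abbe et al. [16]. Related transitions in reconstruction problems appear in [17], [18]. The proof below uses no result of these papers.

Theorem 3 can be stated in terms of the parameter that governs (1).

**Corollary 2 (Threshold on the Bias).** There is an absolute constant $\rho_0<1$ such that, if the channel on the share wires has $\rho(\chi)\ge\rho_0$ for some $\chi\ne0$, then the ISW refresh satisfies
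$$I_\infty(X;\mathbf Y^2)\ge\log\tfrac32\qquad\text{for every }n\ge2 .$$

*Proof.* See Appendix E. ∎

In $\mathbb Z_M$, the hypothesis holds for instance when the $k$ bits of $\lfloor2^kV/M\rfloor$ leak, each flipped with probability $\eta$, for suitable absolute constants $k$ and $\eta>0$. For the same channel, the right side of (1) tends to zero exponentially in $n$.

**Corollary 3 (Gaussian Noise).** In $\mathbb Z_M$, let every share wire of the ISW refresh leak
$$Y_w=V_w+\sigma M\,\mathcal N(0,1).\tag{3}$$
There are absolute constants $\sigma_1,c>0$ such that, for $0<\sigma\le\sigma_1$ and all $n,m\ge2$,
$$1-\mathbb P_s\le3\exp\Bigl(-\frac{c\,m}{(\sigma M)^2}\Bigr).$$

*Proof.* See Appendix E. ∎

An unmasked secret observed through (3) already requires on the order of $(\sigma M)^2$ traces for $\mathbb P_s\ge2/3$, when $\sigma M\ge1$. For $\sigma\le\sigma_1$, masking with this refresh therefore multiplies the number of traces by at most a constant.

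### C. High Noise Regime

The next statement shows that a condition on the noise is necessary. Its proof adapts the leakage diagrams of [10] to the strip.

**Proposition 2 (Security at High Noise).** Assume that each share wire and each random value of the ISW refresh leaks once, through a channel with $\int\min_v p(y|v)\,dy\ge1-48^{-2}$. Then
$$I_\infty(X;\mathbf Y^m)\le\log\bigl(1+2Mmn\,2^{-n}\bigr).$$
The assumption holds for (3) when $\sigma\ge1000$.

*Proof.* See Appendix F. ∎

## V. Conclusion and Perspectives

Bounds on the leakage of a sharing do not carry over to implementations at low noise. In any finite Abelian group, no renewing linear refresh gives more than polynomial security against all one-bit wire leakages. For the ISW refresh and sufficiently biased channels, the masking order has no effect beyond a constant factor, even under constant noise.

Three questions remain. The constants of Theorem 3 are far from optimal, and the actual threshold would matter to an evaluator. Our attacks do not cover Hamming weight leakage modulo a large prime. Finally, Theorem 3 uses planarity, and we do not know whether some other linear refresh resists every one-bit leakage as soon as a little noise is present.

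## Appendix

### A. Background on Sub-Gaussian Fields and Flows

A family $e$ of real random variables is *$\tau$-sub-Gaussian* if $\langle\psi,e\rangle$ is $\tau\|\psi\|_2$-sub-Gaussian for every finitely supported $\psi$. Linear maps of $\ell^2$ norm at most one preserve this property. By Hölder's inequality, parameters add under sums, with no independence needed. In particular, suppose that the entries of $e$ are $\tau$-sub-Gaussian and split into $k$ classes, with independence inside each class. Then $e$ is $k\tau$-sub-Gaussian.

**Lemma 3 (Small Variance).** If $|g|\le1$, $\mathbb Eg=0$ and $\mathbb Eg^2\le\exp(-a)$ with $a>0$, then $g$ is $2/\sqrt a$-sub-Gaussian.

*Proof.* For $|\lambda|\ge a/2$, we have $\mathbb E\exp(\lambda g)\le\exp|\lambda|\le\exp(2\lambda^2/a)$. Otherwise, Taylor's formula gives $\mathbb E\exp(\lambda g)\le1+\frac12\lambda^2\exp(-a/2)\le\exp(\lambda^2/a)$. ∎

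Distances in $\mathbb Z^2$ are taken in the maximum norm $|\cdot|$. A *flow* $f$ is a real function on the oriented edges of $\mathbb Z^2$. Its divergence $\operatorname{div}f(z)$ is the outflow minus the inflow at $z$. Its *flux* $\Phi(f)$ is its sum over the edges from column $-1$ to column $0$. All fields below vanish far from the diagonal, so fluxes are finite sums.

Let $\mathrm{rnd}(t)$ be the integer nearest to $t$, with ties broken towards zero, and let $[t]=t-\mathrm{rnd}(t)$. Both functions are odd. The symbol $\equiv$ means equality modulo 1.

Fix a block size $b\ge2$. For $s\in\{0,\dots,b-1\}^2$, partition $\mathbb Z^2$ into the blocks $bZ+s+\{0,\dots,b-1\}^2$, indexed by *coarse* points $Z\in\mathbb Z^2$. Let $Z_s(z)$ be the index of the block containing $z$. For a flow $f$ and a function $k$ on $\mathbb Z^2$, define:

- $\mathcal A_sf$, the coarse flow obtained by summing $f$ over the $b$ edges between two adjacent blocks;
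- $\mathcal B_sk$, the coarse function obtained by summing $k$ over each block;
- $\mathcal J_sk$, the coarse flow that sends $k(z)$ from $Z_s(z)$ to $Z_0(z)$ along a fixed shortest path, for every $z$.

Let $\mathcal A,\mathcal B,\mathcal J$ be the averages of these operators over $s$.

**Lemma 4 (Block Averages).** One has $\|\mathcal Af\|_2\le\|f\|_2$, $\|\mathcal Af\|_\infty\le\|f\|_1/b$, and
$$\operatorname{div}\mathcal Af=\mathcal B\operatorname{div}f,\qquad \operatorname{div}\mathcal Jk=\mathcal Bk-\mathcal B_0k,\tag{4}$$
$$\Phi(\mathcal Af)=\Phi(f)+\Phi(\mathcal J\operatorname{div}f).\tag{5}$$
The values of $\mathcal Af$, $\mathcal Bk$ and $\mathcal Jk$ at $Z$ and on its four edges involve only points within $2b$ of $bZ$.

*Proof.* A given edge joins two different blocks for a fraction $1/b$ of the shifts, which gives the second bound. By Cauchy–Schwarz, $\|\mathcal A_sf\|_2^2$ is at most $b$ times the sum of $f^2$ over the edges joining different blocks. Averaging over $s$ and using convexity gives the first bound.

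The identities hold for each $s$. For (4) this is immediate. For (5), $\Phi(\mathcal A_sf)$ is the sum of $f$ from column $s_1-1$ to column $s_1$, while $\Phi(\mathcal J_sk)=\sum_{0\le z_1<s_1}k(z)$. The last claim follows from $Z_0(z)-Z_s(z)\in\{0,1\}^2$. ∎

### B. Heights and Locality

By Lemma 2, we may extend the execution indefinitely in both directions. The unit square with lower left corner $(u,v)$ is a *face* of *level* $v-u$. For levels $0,\dots,n$, its *height* $H(u,v)$ is the sum of the values on the edges $(u,v')\to(u+1,v')$ with $u<v'\le v$.

The height is $0$ at level $0$ and $X$ at level $n$. By Lemma 2, the other heights are i.i.d. uniform given $X$. The horizontal edge leaving $(u,v)$ carries $H(u,v)-H(u,v-1)$. By conservation, the vertical one carries $H(u-1,v)-H(u,v)$.

In Appendices B–E we condition on $X=x$. A random variable is *$\ell$-local at $z$* if it is a function, not depending on $x$, of the pairs $(V_w,Y_w)$ for share wires within distance $\ell$ of $z$. Two facts follow.

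**(L1)** Variables that are $10L$-local at points pairwise more than $30L$ apart are independent, for $L\ge1$. Indeed, they involve disjoint sets of heights and of channel uses.

**(L2)** If $n>400$ and $\ell\le n/20$, the law of an $\ell$-local variable does not depend on $x$. Indeed, it cannot involve both level $0$ and level $n$. If it involves level $n$, subtract $x$ from all the heights involved.

### C. One Change of Scale

We shall maintain an error flow $e$, unknown to the attacker, and the attacker's guess $q$ of its divergence. Consider the following properties at a scale $L\ge1$.

- **(S1)** The value $q(z)$ is a function of the leakages within distance $10L$ of $Lz$. The values of $e$ on the edges at $z$ are $10L$-local at $Lz$. All of these vanish if there is no wire within that distance.
- **(S2)** The flow $e$ is $\tau$-sub-Gaussian.
- **(S3)** The function $K=q-\operatorname{div}e$ is integer-valued, and $\mathbb P(K(z)\ne0)\le r^{-30}$ for all $z$.

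A point with $K(z)\ne0$ is a *defect*.

**Lemma 5 (Change of Scale).** There are absolute constants $\tau_*>0$, $r_*$ and $C_*$ such that the following holds. Assume (S1)–(S3) with $\tau\le\tau_*$ and an integer $r\ge r_*$. Let $n>400$, $2\le b\le r^3$ and $bL\le n/200$. Then there is a pair $(e',q')$ such that:

1. (S1) holds at scale $bL$, and (S2) holds with $\tau'=\tau+C_*/\sqrt{\ln r}$;
2. $\Phi(e')-\Phi(e)$ modulo 1 can be computed from the leakages in the columns $|u|\le n/10$;
3. if $b=r^3$, then (S3) holds with $r'=\lfloor r^{3/2}\rfloor$.

*Proof.* If $b<r^3$, set $\tilde q=q$ and $B=0$, and skip Steps 1 and 2.

*Step 1: the attacker neutralizes defects.* Set $q^\circ(z)=q(z)$ if $|q(z)|\le\sqrt r$, and $q^\circ(z)=[q(z)]$ otherwise. Define
$$\varphi(z)=\begin{cases}1,&|z|\le r,\\ 2-\ln|z|/\ln r,&r\le|z|\le r^2,\\ 0,&|z|\ge r^2,\end{cases}
\qquad T(z)=\sum_{z'}\varphi(z'-z)\,q^\circ(z').$$
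Let $\hat K(z)=\mathrm{rnd}\,T(z)$ if $z$ is the lexicographically first maximizer of $|T|$ in the ball of radius $3r^2$ around $z$. Let $\hat K(z)=0$ otherwise. Put
$$\tilde q=q^\circ-\hat K,\qquad N=\tilde q-\operatorname{div}e .$$
The function $N$ is integer-valued.

*Step 2: neutral clusters are absorbed in the error.* This step belongs to the analysis only. An *island* is a nonempty subset $I$ of the support of $N$ such that:

- $I$ has diameter at most $2r^2$;
- no other point of the support lies within distance $b$ of $I$;
- $\sum_IN=0$ and $\sum_I|N|\le r^{2/3}$.

Distinct islands are more than $b$ apart. For each island, send $N(z)$ from every $z\in I$ to the first point of $I$ along a fixed shortest path. This gives an integer flow of $\ell^1$ norm at most $4r^{8/3}\le b$.

Let $B$ be the sum of these flows. Then $\operatorname{div}B$ equals $N$ on the islands and $0$ elsewhere. Each coarse edge is affected by $O(1)$ islands, so $|\mathcal AB|=O(1)$ by Lemma 4.

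*Step 3: the new pair.* In both cases, let $N'=\tilde q-\operatorname{div}(e+B)$, which is integer-valued, and set
$$g=\mathcal AB+[\mathcal JN'],\qquad e'=\mathcal Ae+g-\mathbb Eg,\qquad q'=\mathcal B\tilde q-\operatorname{div}\mathbb Eg .$$
At $Z$ and on its edges, $\mathcal Ae$, $g$ and $\mathcal B\tilde q$ depend only on $(e,q)$ within $5b$ of $bZ$. They vanish if $(e,q)$ vanishes there. Since $5bL+10L\le10bL$, they are $10bL$-local at $bLZ$. By (L2), $\mathbb Eg$ does not depend on $x$, so the attacker knows it. This proves (S1).

By (5), and because $\Phi(B)$ is an integer,
$$\Phi(e')\equiv\Phi(e)+\Phi(\mathcal J\tilde q)-\Phi(\mathbb Eg).$$
The term $\Phi(\mathcal J\tilde q)$ involves $\tilde q(z)$ only for $0\le z_1<b$, hence only leakages in the columns $|u|\le2bL+10L+2\le n/10$. This proves claim 2.

By (4),
$$q'-\operatorname{div}e'=\mathcal BN'-\operatorname{div}[\mathcal JN']\equiv\mathcal B_0N'\equiv0 .\tag{6}$$
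Thus $q'-\operatorname{div}e'$ is integer-valued. It vanishes at $Z$ whenever $N'$ vanishes within $2b$ of $bZ$.

*Step 4: defects become rarer.* Let $b=r^3$ and fix $Z$. Write $W_j$ for the ball of radius $jb$ around $bZ$. Call $Z$ *good* if:

- (a) every $z\in W_8$ satisfies $|\operatorname{div}e(z)|\le\sqrt r$ and $\bigl|\sum_{z'}\varphi(z'-z)\operatorname{div}e(z')\bigr|\le\frac18$;
- (b) any two defects in $W_8$ are within distance $30$ of each other.

The function $\varphi$ is $1/r$-Lipschitz. The sum of its squared differences over all edges is
$$O\Bigl(\sum_{j=r}^{r^2}\frac{j}{(j\ln r)^2}\Bigr)=O(1/\ln r).$$
By summation by parts, the sum in (a) is therefore $O(\tau/\sqrt{\ln r})$-sub-Gaussian. Also, $\operatorname{div}e(z)$ is $2\tau$-sub-Gaussian. For $\tau_*$ small enough, each condition in (a) fails at a given point with probability $O(r^{-60})$. The ball $W_8$ has $O(r^6)$ points, so (L1) and (S3) give, for $r_*$ large enough,
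$$\mathbb P(Z\text{ is not good})\le O(r^{6-60})+O(r^{12-60})\le r^{-45}.\tag{7}$$

We claim that $N'=0$ on $W_2$ when $Z$ is good. By (a), on $W_8$ the integer function $K^\circ=q^\circ-\operatorname{div}e$ is supported on the defects and bounded by $2\sqrt r$.

If $W_3$ contains no defect, then $|T|\le\frac18$ on $W_2$. Hence $\hat K$, $N$ and $N'$ all vanish on $W_2$.

Otherwise, let $z_0\in W_3$ be a defect and let $k=\sum_{W_8}K^\circ$. By (b), $\sum_{W_8}|K^\circ|=O(\sqrt r)$. The Lipschitz bound gives, for $z\in W_7$,
$$|T(z)-k\,\varphi(z_0-z)|\le\tfrac18+O(r^{-1/2})\le\tfrac14 .\tag{8}$$
If $k=0$, then $\hat K=0$ on $W_6$. If $k\ne0$, let $z_*$ be the first maximizer of $|T|$ in the ball of radius $r^2$ around $z_0$. By (8),
$$|T(z_*)|\ge|T(z_0)|\ge|k|-\tfrac14,$$
and (8) then forces $\mathrm{rnd}\,T(z_*)=k$. At points of $W_7$ outside this ball, $|T|\le\frac14$. Every point of the ball is within $3r^2$ of $z_*$. Hence on $W_6$ the function $\hat K$ equals $k$ at $z_*$ and $0$ elsewhere.

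For either value of $k$, the restriction of $N=K^\circ-\hat K$ to $W_6$ has sum zero and $\ell^1$ norm $O(\sqrt r)\le r^{2/3}$. It is supported within $r^2$ of $z_0$. Its support is therefore empty or an island, and $N'=0$ on $W_2$. With (6) and (7), this proves claim 3.

*Step 5: the error barely grows.* On each coarse edge, $|g|=O(1)$. We claim that $\mathbb P(g\ne0)\le1/r$.

If $b<r^3$, then $g\ne0$ requires a defect among $O(r^6)$ points. If $b=r^3$, $Z$ is good and $W_8$ contains no defect, then $N=0$ on $W_6$, so $g$ vanishes on the edges at $Z$. In both cases the probability is at most $r^{-45}+O(r^{-24})\le1/r$.

By Lemma 3, each entry of $g-\mathbb Eg$ is $O(1/\sqrt{\ln r})$-sub-Gaussian. By (L1), entries with the same direction and the same position modulo $31$ are independent. The whole field $g-\mathbb Eg$ is thus $O(1/\sqrt{\ln r})$-sub-Gaussian. Finally, $\mathcal Ae$ is $\tau$-sub-Gaussian by Lemma 4. This proves (S2). ∎

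### D. Proof of Theorem 3

Translate the strip along the diagonal so that the two observed refreshes occupy the columns $-\lfloor n/2\rfloor,\dots,\lceil n/2\rceil-1$. Define flows $y$ and $e$ on the edges of the strip by Definition 3, and set them to zero elsewhere. Conservation and Lemma 2 give
$$\operatorname{div}y\equiv\operatorname{div}e,\qquad\Phi(y)\equiv\chi(x)+\Phi(e).$$
Every share wire is uniform. By (L1), splitting the edges into classes as in Step 5, the flow $e$ is $\tau_0$-sub-Gaussian, where $\tau_0$ is an absolute multiple of $\sigma$. If $n\le400$, take $\hat\theta=\Phi(y)$.

Assume $n>400$ and put $q=[\operatorname{div}y]$. A defect at $z$ requires $|\operatorname{div}e(z)|\ge\frac12$, which has probability at most $2\exp(-1/(32\tau_0^2))$. For $\sigma_0$ small enough, (S1)–(S3) therefore hold with $L_0=1$ and
$$r_0=\bigl\lfloor\exp\bigl(1/(1000\tau_0^2)\bigr)\bigr\rfloor\ge r_* .$$

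As long as $L_jr_j^3<n/400$, apply Lemma 5 with $b=r_j^3$. This gives $L_{j+1}=L_jr_j^3$ and $r_{j+1}=\lfloor r_j^{3/2}\rfloor$. Then apply it one last time with $b=\lceil n/(400L_j)\rceil$, which lies between $2$ and $r_j^3$. The final scale lies between $n/400$ and $n/200$.

Since $\ln r_j$ grows geometrically, every sub-Gaussian parameter met is at most
$$\tau_0+\sum_{j\ge0}\frac{C_*}{\sqrt{\ln r_j}}=O(\sigma).$$
For $\sigma_0$ small enough this is below $\tau_*$, so all applications of the lemma are valid.

Let $e^{\rm f}$ be the last error flow. Adding to $\Phi(y)$ the increments of claim 2, the attacker obtains
$$\hat\theta\equiv\chi(x)+\Phi(e^{\rm f}),$$
using only the two observed traces. The final scale is at least $n/400$, so by (S1) only $O(1)$ fixed edges contribute to $\Delta=\Phi(e^{\rm f})$. Hence $\Delta$ is $O(\sigma)$-sub-Gaussian. ∎

### E. Proofs of Corollaries 2 and 3

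*Corollary 2.* Let $2\pi\tilde y(Y)$ be an argument of $\mathbb E[\exp(2\pi\mathrm i\chi(V))\mid Y]$. Let $\tilde e\in[-\frac12,\frac12)$ represent $\tilde y-\chi(V)$. Then $\mathbb E\cos(2\pi\tilde e)=\rho(\chi)$. Since $1-\cos2\pi t\ge8t^2$ for $|t|\le\frac12$, we get $\mathbb E\tilde e^2\le1-\rho_0$.

Subtract $\mathbb E\tilde e$ from both $\tilde y$ and $\tilde e$. By Lemma 3 the channel is $(\chi,\sigma)$-accurate with $\sigma=2/\sqrt{-\ln(1-\rho_0)}$. For $\rho_0$ close enough to one, Theorem 3 gives $\mathbb P(|\Delta|<\frac16)\ge\frac34$ for every $x$.

As $\chi\ne0$, there are $x,x'$ whose images under $\chi$ are at distance at least $\frac13$. The events that $\hat\theta$ lies at distance less than $\frac16$ from $\chi(x)$, and from $\chi(x')$, are disjoint. Hence the integral defining $I_\infty(X;\mathbf Y^2)$ is at least $\frac34+\frac34$. ∎

*Corollary 3.* Take $\chi(v)=v/M$ and $y=Y/M$. Then $e$ is the Gaussian noise divided by $M$, and initially $q=[\operatorname{div}e]$ almost surely. Every operation in Steps 1–3 of Appendix C commutes with a global change of sign. By induction, $\mathbb Eg=0$ at every scale and $\Delta$ is an odd function of the noise.

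The $m'=\lfloor m/2\rfloor$ disjoint pairs of traces therefore give estimates $\hat\theta_j$ whose errors $\Delta_j$ are independent, symmetric and $\tau$-sub-Gaussian, with $\tau=C\sigma$. Write
$$\frac1{m'}\sum_j\exp(2\pi\mathrm i\hat\theta_j)=\exp(2\pi\mathrm ix/M)\,(\alpha+\mathrm i\beta).$$
By symmetry,
$$\mathbb E\exp(\lambda\sin2\pi\Delta_j)=\mathbb E\cosh(\lambda\sin2\pi\Delta_j)\le\mathbb E\cosh(2\pi\lambda\Delta_j).$$
So $\sin2\pi\Delta_j$ is $2\pi\tau$-sub-Gaussian, and
$$\mathbb P(|\beta|\ge1/M)\le2\exp\bigl(-m'/(8\pi^2\tau^2M^2)\bigr).$$
Moreover, $\cos2\pi t\ge1-2\pi^2t^2$ and $\mathbb E\exp(\Delta_j^2/(4\tau^2))\le\sqrt2$. For $\sigma_1$ small enough, Markov's inequality gives
$$\mathbb P(\alpha\le\tfrac12)\le\Bigl(\sqrt2\exp\bigl(-1/(16\pi^2\tau^2)\bigr)\Bigr)^{m'}\le\exp\bigl(-m'/(32\pi^2\tau^2)\bigr).$$
Outside these two events, the argument of $\alpha+\mathrm i\beta$ is less than $2/M<\pi/M$ in absolute value. Rounding the argument of the average to the nearest multiple of $2\pi/M$ then yields $x$. ∎

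### F. Proof of Proposition 2

Let $\varepsilon=48^{-2}$. By assumption, with probability $1-\varepsilon$ each output can be drawn independently of the input. Each channel is thus a degraded version of the erasure channel that reveals its input with probability $\varepsilon$, as in [9]. It suffices to treat these erasure channels.

Each random value $R$ is, up to sign, the difference of the values on the two horizontal edges at its step. Call a share wire *exposed* if it is revealed, or if it contains one of these two edges for a revealed $R$. The attacker's view is a function of the erasure pattern and of the exposed values.

Each share wire joins two faces of consecutive levels (Appendix B). Suppose that no path of exposed wires joins level $0$ to level $n$. Subtracting $X$ from the heights of all faces connected to level $n$ shows that the exposed values are independent of $X$. Consequently
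$$2^{I_\infty(X;\mathbf Y^m)}\le1+M\,\mathbb P(\text{such a path exists}).$$

A shortest such path has $k\ge n$ distinct wires, and there are at most $mn\,3^k$ candidates of length $k$. Each wire can be exposed by at most three variables, and each variable exposes at most two wires. A candidate is thus fully exposed only if at least $k/2$ of at most $3k$ variables are revealed. This has probability at most $8^k\varepsilon^{k/2}$. The total probability is at most
$$mn\sum_{k\ge n}(24\sqrt\varepsilon)^k=2mn\,2^{-n}.$$

Finally, for (3) one has $1-\int\min_vp(y|v)\,dy\le\mathbb P\bigl(|\mathcal N(0,1)|\le\frac1{2\sigma}\bigr)\le0.4/\sigma$, which is at most $\varepsilon$ when $\sigma\ge1000$. ∎
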